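# Efficient Estimation of Covariate-specific Subgroup Effects below the Classification Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how accurately covariate-specific subgroup effects can be estimated when each individual has far fewer measurements than covariates. We study the individualized regression model of Tang, Xue and Qu with a diverging number $p$ of covariates. We assume Gaussian errors, Gaussian covariates with known and decaying correlations, separated subgroups, independent memberships, and at least a power of $p$ active covariates per individual. The data then follow a mixture of exponentially many regressions. We compute the Fisher information of this mixture, with vanishing relative error, up to the number of measurements at which individuals can be classified. This gives the local minimax risk of a subgroup effect, with the exact constant when there are two subgroups per covariate or the number of measurements diverges. The risk is attained by a moment estimator that classifies no individual. For a fixed error variance the range is sharp: across the threshold the efficiency bound falls to that of the oracle, by a factor of order at least $p$. We also give a test of whether a covariate is individualized or population-shared.

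## 1 Introduction

Individualized models allow a biomarker or a treatment to matter for some people and not for others. Tang, Xue and Qu (2021) proposed such a model, in which each covariate divides the population into its own subgroups, one of which has no effect. They showed that a local minimizer of their multi-directional separation penalty equals the oracle estimator, which knows all memberships. Their theory keeps the number $p$ of individualized covariates fixed and lets the number $m$ of measurements per individual diverge. Their main application, however, starts from 1,648 covariates, each measured once per person. They leave open both the case of diverging $p$ and the problem of testing whether a covariate is individualized.

Most theory for latent subgroups proceeds by classifying individuals first (Bonhomme and Manresa, 2015; Su, Shi and Phillips, 2016; Ma and Huang, 2017), possibly with some errors (Dzemski and Okui, 2021). In high dimensions this route can be closed. For a single regression with sparse binary coefficients, Gamarnik and Zadik (2017) and Reeves, Xu and Zadik (2019) located a sample size below which the support cannot be recovered even in part. Those results concern one coefficient vector. They do not say what many unclassifiable individuals reveal about the subgroups.

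An alternative is to estimate moments of the coefficients (Hildreth and Houck, 1968; Lindsay, 1989; Wu and Yang, 2020). Botosaru and Powell (2026) obtain efficiency in short panels relative to a set of conditional moment restrictions. Fan, Shen, Wang and Wu (2026) find the sample size needed for consistent estimation of a common coefficient distribution from one high-dimensional regression. Balanov, Bendory and Edidin (2026) show that moments match maximum likelihood in Gaussian latent-variable models whose signal-to-noise ratio tends to zero. In our problem the signal-to-noise ratio may diverge and the number of mixture components is exponential in $p$. The likelihood could therefore carry much more information than the moments.

In this paper we show that it does not, until classification becomes possible. Let $V$ be the total variance that heterogeneity and error contribute to one measurement, let $\sigma^2$ be the error variance, and let $\mathcal H$ be the entropy of one individual's memberships. Put
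$$m^*=2\mathcal H/\log(V/\sigma^2).$$
Under the assumptions of Sections 2.1 and 3.1, our contributions are as follows.

(1) For $m\le(1-\epsilon)m^*$ we compute the Fisher information with relative error $o(1)$. For bounded $\sigma$ and $m\ge(1+\epsilon)m^*$, we show that it is asymptotically the oracle information.

(2) Below $m^*$ we find the number of individuals that is necessary and sufficient for consistency. We also find the exact local minimax risk, when there are two subgroups or $m\to\infty$, and attain it in polynomial time. The number of individuals is not restricted from above.

(3) We test an individualized effect against a population-shared one when $m$ is small relative to the number of active covariates. Below $m^*$ the test has the optimal detection rate, provided the number of individuals is at most a power of $p/m$.

The rotation that starts our proof is due to Reeves and Pfister (2019) and van den Boom, Reeves and Dunson (2021). It is related to the decoupling principle of Guo and Verdú (2005). Their approximations concern posterior distributions and have additive errors. The information about a subgroup effect tends to zero, so we need a relative approximation of the score itself.

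Section 2 presents the model and the estimator, and Section 3 states the theory. Section 4 treats computation and Section 5 concludes. The proofs are in the Appendix.

## 2 Model Framework and Methodology

### 2.1 Heterogeneous regression with random memberships

We observe $N$ independent individuals,
$$y_i=X_i\beta_i+\varepsilon_i,\qquad \varepsilon_i\sim N(0,\sigma^2I_m).$$
The $m\times p$ matrix $X_i$ has columns $x_{ik}$ and independent $N(0,\Sigma)$ rows. The coefficients $\beta_{ik}$ are independent, with
$$P(\beta_{ik}=\gamma_{kl})=\pi_{kl},\quad l=0,\dots,L,\qquad \gamma_{k0}=0,\quad \gamma_{k1}<\dots<\gamma_{kL}.$$
The design, coefficients and errors are mutually independent. The unknown parameter is $\theta=(\pi_{kl},\gamma_{kl})_{k\le p,\,1\le l\le L}$. The two-subgroup model of Tang, Xue and Qu corresponds to $L=1$. We drop the index $i$ for a generic individual and write
$$\mu=E\beta,\quad M_{kj}=E\beta_k^j,\quad V=\sigma^2+\sum_k\mathrm{Var}(\beta_k),\quad \mathcal H=-\sum_{k}\sum_{l=0}^L\pi_{kl}\log\pi_{kl},\quad \rho=\frac mV .$$

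### 2.2 Hermite moment estimator

Let $\Sigma^{\circ j}$ be the entrywise $j$th power of $\Sigma$. Put $(m)_j=m(m+1)\cdots(m+j-1)$ and
$$w_j=\frac{(m)_j}{j!\,V^j},\qquad d_{kj}=\big(\gamma_{k1}^j,\dots,\gamma_{kL}^j,\ j\gamma_{k1}^{j-1},\dots,j\gamma_{kL}^{j-1}\big)^T .$$
Let $\mathsf H_\nu$, $\nu\in\mathbb N^m$, be the orthonormal Hermite polynomials for $N(0,I_m)$. The estimator uses $J\ge 2L$ moments. The sparsity $s$ and the parameter sets $\Theta_A$ are defined in Section 3.1.

**Step 1.** With $N_0=\lceil\sqrt N\rceil$, set $\hat\mu=(N_0m)^{-1}\Sigma^{-1}\sum_{i\le N_0}X_i^Ty_i$ and $z_i=y_i-X_i\hat\mu$. Let $\hat V$ be the average of $|z_i|^2/m$ over the next $N_0$ individuals.

**Step 2.** For $j\le J$, let $\bar T_{kj}$ be the average over the remaining individuals of
$$T_{ikj}=\frac{j!\,\hat V^{j/2}}{(m)_j}\sum_{|\nu|=j}\mathsf H_\nu(x_{ik})\,\mathsf H_\nu\big(z_i/\hat V^{1/2}\big).$$

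**Step 3.** For each $k$, treat the $\bar T_{kj}$ as moments and convert them to cumulants. Multiply the $p$-vector of $j$th cumulants by $(\Sigma^{\circ j})^{-1}$, and add $\hat\mu$ when $j=1$. Call the results $\hat c_{kj}$ and convert them back to moments $\hat M_{kj}$.

**Step 4.** For each $k$, solve $\sum_{l\ge1}\tilde\pi_{kl}\tilde\gamma_{kl}^j=\hat M_{kj}$, $j=1,\dots,2L$. If no solution satisfies the constraints of $\Theta_{2A}$, use a fixed value that does. When $m=o(s)$, the estimator is $\hat\gamma_{kl}=\tilde\gamma_{kl}$.

**Step 5.** When $m\asymp s$, let $\hat v=(\hat v_k)_{k\le p}$ minimize
$$\sum_{j\le J}\hat w_j\,e_j^T\Sigma^{\circ j}e_j,\qquad e_{kj}=\hat M_{kj}-\tilde M_{kj}-\tilde d_{kj}^Tv_k,$$
and set $\hat\gamma_{kl}=\tilde\gamma_{kl}+\hat v_{k,L+l}/\tilde\pi_{kl}$. Tildes denote evaluation at the solution of Step 4. The weights use $\hat V$, truncated to the range of $V$ allowed by (C2) and (C3) below.

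### 2.3 Comparison with classification-based analysis

Consider the example of Tang, Xue and Qu in which the coefficients are independent Bernoulli$(1/2)$ variables, now with $p\to\infty$, $\Sigma=I$ and $\sigma=1$. Here $m^*\sim 2p/\log_2p$, and the oracle variance of a subgroup effect is asymptotically $2/(Nm)$. We show that for $1\le m\le(1-\epsilon)m^*$ the best attainable variance is
$$\frac{p^2}{2Nm(m+1)}\{1+o(1)\},$$
provided that this tends to zero. Thus $N\gg(p/m)^2$ individuals suffice, although there are $2^p$ subpopulations. On the other hand, no penalty can have the oracle property in this range.

## 3 Theory

### 3.1 High-dimensional framework and notation

Limits are taken as $p\to\infty$. The numbers $L$, $A>1$, $a\in(0,1]$ and $\epsilon\in(0,1)$ are fixed. All other quantities may depend on $p$.

**(C1)** $\Sigma$ is known and has unit diagonal, $\lambda_{\min}(\Sigma)\ge1/A$, and $|\Sigma_{kk'}|\le A(1+|k-k'|)^{-2}$.

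**(C2)** For a given $s\in[p^a,p]$ and $\kappa=s/p$, the parameter lies in the following set $\Theta_A$. For each $k$, $\pi_{k0}\ge1/A$ and $\kappa/A\le\pi_{kl}\le A\kappa$ for $l\ge1$. The points $\gamma_{k0},\dots,\gamma_{kL}$ lie in $[-A,A]$ and are at least $1/A$ apart.

**(C3)** $m=o(p)$, $m/s$ has a finite limit, $\sigma^2\le As$, and $|\log\sigma|=o(s)$.

**(C4)** $m\le(1-\epsilon)m^*$.

Condition (C2) covers both sparse and dense individuals. For bounded $\sigma$, condition (C4) already implies $m=o(p)$ and $m=O(s)$.

We represent a direction in the parameter space by $v=(v_k)_{k\le p}$, where
$$v_k=(\dot\pi_{k1},\dots,\dot\pi_{kL},\ \pi_{k1}\dot\gamma_{k1},\dots,\pi_{kL}\dot\gamma_{kL})^T.$$
Then $\lambda_{kj}=d_{kj}^Tv_k$ is the derivative of $M_{kj}$. Let $\mathbf e$ be the unit vector with $\mathbf e^Tv=\pi_{kl}\dot\gamma_{kl}$. Define a symmetric matrix $K$ and a number $\mathcal B_{kl}$ by
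$$v^TKv=\sum_{j\ge1}w_j\,\lambda_{\cdot j}^T\Sigma^{\circ j}\lambda_{\cdot j},\qquad \mathcal B_{kl}=\pi_{kl}^{-2}\,\mathbf e^TK^{-1}\mathbf e .$$

**Proposition 1.** *Under (C1)–(C3), $\mathcal B_{kl}\asymp(p/s)^2(s/m)^{2L}$. If $m=o(s)$, then*
$$\mathcal B_{kl}\sim\frac{(2L)!\,V^{2L}\,[(\Sigma^{\circ 2L})^{-1}]_{kk}}{(m)_{2L}\ \pi_{kl}^2\,\gamma_{kl}^2\prod_{l'\ne0,l}(\gamma_{kl}-\gamma_{kl'})^4}.\tag{1}$$
*If $L=1$, $\Sigma=I$ and $m\to\infty$, then with $u=\rho\gamma_{k1}^2$,*
$$\mathcal B_{k1}\sim\frac{1-e^{-u}}{\pi_{k1}^2\,\rho\,(e^u-1-u)}.\tag{2}$$

### 3.2 Fisher information below and above the threshold

Let $\mathcal I(v)$ be the Fisher information of one individual in the direction $v$.

**Theorem 1.** *Assume (C1)–(C4), and let $v\neq0$ involve a bounded number of covariates. Then*
$$\mathcal I(v)\sim\sum_{j\ge1}\frac1{j!\,V^j}\sum_{k,k'}\lambda_{kj}\lambda_{k'j}\,E(x_k^Tx_{k'})^j\ \asymp\ v^TKv.\tag{3}$$
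*Moreover, $\mathcal I(v)\sim v^TKv$ if $m\to\infty$, or if $L=1$ and $\sum_k\lambda_{k2}=0$.*

In effect, the other coefficients act on covariate $k$ as Gaussian noise of variance $V$. Their discreteness gives no first-order gain, even though $\sigma^2$ may be far smaller than $V$. The next result shows that the constant in (C4) is the best possible.

**Proposition 2.** *Assume (C1), (C2), $\sigma\le A$ and $m\ge(1+\epsilon)m^*$. Then, uniformly over all directions, $\mathcal I(v)$ is asymptotic to the information of an oracle that observes the memberships. The efficiency bound for $\gamma_{kl}$ is of order $\sigma^2/(m\pi_{kl})$, and is asymptotic to this value when $\Sigma=I$.*

For fixed $\sigma$, raising $m$ from $(1-\epsilon)m^*$ to $(1+\epsilon)m^*$ therefore divides the bound by a factor of order $p\rho^{1-2L}$. This is at least of order $p$.

### 3.3 Efficiency of the moment estimator

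**Theorem 2.** *Assume (C1)–(C3) and $N/\mathcal B_{kl}\to\infty$. Take $J=2L$ if $m=o(s)$, and let $J\to\infty$ sufficiently slowly if $m\asymp s$. Then*
$$(N/\mathcal B_{kl})^{1/2}(\hat\gamma_{kl}-\gamma_{kl})\to_dN(0,1),\qquad E(\hat\gamma_{kl}-\gamma_{kl})^2\sim\mathcal B_{kl}/N .$$

Let $\mathcal N_\delta$ consist of the parameters $\theta'$ whose effects are all within $\delta$, and whose proportions are all within $\delta\kappa$, of those of $\theta$. The local minimax risk over all estimators is
$$\mathcal R_\delta=\inf_{\check\gamma}\ \sup_{\theta'\in\mathcal N_\delta}E_{\theta'}(\check\gamma-\gamma'_{kl})^2 .$$

**Theorem 3.** *Assume (C1)–(C4).*

*(i) Suppose that $L=1$ or $m\to\infty$. If $\delta\to0$ and $N\delta^2/\mathcal B_{kl}\to\infty$, then $\mathcal R_\delta\sim\mathcal B_{kl}/N$.*

*(ii) For any $L$, $m$ and $N$, and any small fixed $\delta$, we have $\mathcal R_\delta\ge c\min(1,\mathcal B_{kl}/N)$ for a constant $c>0$.*

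The lower bounds hold even if $\sigma$ is known. Theorems 2 and 3 have the following immediate consequences.

**Corollary 1 (Required number of individuals).** *Under (C1)–(C4), for small fixed $\delta$, an estimator of $\gamma_{kl}$ that is uniformly consistent on $\mathcal N_\delta$ exists if and only if $N\gg(p/s)^2(s/m)^{2L}$.*

**Corollary 2 (Time-invariant covariates).** *Assume (C1), (C2), $L=1$ and fixed $\sigma$. Suppose that each individual has one covariate vector and is observed in $T$ waves with independent errors, where $\log T=o(s)$. For $N$ and $\delta$ as in Theorem 3(i) with $m=1$,*
$$\mathcal R_\delta\sim\frac{\{\sum_{k'}\mathrm{Var}(\beta_{k'})\}^2\,[(\Sigma^{\circ2})^{-1}]_{kk}}{N\pi_{k1}^2\gamma_{k1}^2},$$
*whatever the value of $T$.*

Indeed, the individual's mean response is sufficient. It follows our model with $m=1$ and error variance $\sigma^2/T$.

### 3.4 Testing for an individualized effect

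Now let $\beta_k$ have an arbitrary distribution on $[-A,A]$, with variance $c_{k2}$. The other coefficients satisfy (C2), and covariate $k$ is omitted from $V$ and $\mathcal H$. The effect is population-shared when $c_{k2}=0$. Define
$$Z_k=\hat c_{k2}\Big\{\frac{Nm(m+1)}{2\hat V^2[(\Sigma^{\circ2})^{-1}]_{kk}}\Big\}^{1/2}.$$

**Theorem 4.** *Assume (C1)–(C3) in this form, $m=o(s)$ and $N\gg(p/m)^2$. Suppose that the following limits exist and are finite:*
$$\Delta=\lim c_{k2}\Big\{\frac{Nm(m+1)}{2V^2[(\Sigma^{\circ2})^{-1}]_{kk}}\Big\}^{1/2},\qquad \Delta^+=\lim c_{k2}\Big\{\frac{Nm(m+2)}{2V^2}\Big\}^{1/2}.$$
*Then $Z_k\to_dN(\Delta,1)$. If also (C4) holds and $N\le(p/m)^A$, no test of $c_{k2}=0$ with asymptotic level $\alpha$ has limiting power above $\Phi(\Delta^+-z_\alpha)$.*

Here $z_\alpha$ is the upper normal quantile. In this range, rejecting when $Z_k>z_\alpha$ has the optimal detection rate. It has the optimal local power when $\Sigma=I$ and $m\to\infty$. For classical score tests of heterogeneity, see Gu (2016).

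## 4 Computation

Write $\varphi_G$ for the centered normal density with covariance $G$, where a scalar stands for a multiple of the identity, and put $\varphi=\varphi_1$. Mehler's formula gives
$$\sum_{j\ge0}\frac{(m)_j}{j!}\,T_{ikj}\,t^j=\frac{\varphi_{1-\hat Vt^2}(x_{ik}-tz_i)}{\varphi(x_{ik})}.\tag{4}$$
Hence $T_{ikj}$ is a polynomial in $x_{ik}^Tz_i$, $|x_{ik}|^2$, $|z_i|^2$ and $\hat V$. For example,
$$T_{ik1}=\frac{x_{ik}^Tz_i}m,\qquad T_{ik2}=\frac{(x_{ik}^Tz_i)^2-|z_i|^2-\hat V(|x_{ik}|^2-m)}{m(m+1)}.$$
Step 4 is Prony's method, which finds the roots of one polynomial of degree $L$ per covariate. For $L=1$ it gives $\tilde\gamma_{k1}=\hat M_{k2}/\hat M_{k1}$. For fixed $J$, the other steps take $O(Nmp+p^3)$ operations.

## 5 Discussion

We have shown that covariate-specific subgroups can be estimated efficiently without classifying anyone, up to the point at which classification becomes possible. Below that point, each additional non-zero subgroup per covariate multiplies the required number of individuals by a factor of order $(s/m)^2$.

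Several questions remain open. For bounded $m$ and $L\ge2$ we obtain the rate but not the constant. Above $m^*$ we compute the information but give no estimator that attains it. Our lower bounds use the rotation invariance of Gaussian covariates, and we make no claim for discrete designs. The results are asymptotic, and we have not studied finite-sample performance.

## Appendix: Proofs

### A.1 Preliminaries

Constants $c,C>0$ may change from line to line and do not depend on $p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The symbols $O_L$ and $o_L$ denote bounds that hold in every fixed $L^q$, uniformly in $k$.

We use three published results.

* **Talagrand (1996).** If $F$ is convex and 1-Lipschitz and $b$ has independent coordinates in $[-1,1]$, then $P(|F(b)-\mathrm{med}\,F|\ge u)\le4e^{-u^2/16}$.
* **Jaffard (1990).** If $|G_{ii'}|\le C(1+|i-i'|)^{-2}$ and $\|G^{-1}\|_{\rm op}\le C$, then $|(G^{-1})_{ii'}|\le C'(1+|i-i'|)^{-2}$. Applying this to direct sums shows that $C'$ depends only on $C$.
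* **The van Trees inequality** (Gill and Levit, 1995). On a smooth path $t\in[-t_0,t_0]$ with information $\mathcal I_t$ per individual, the maximal mean squared error of any estimator of an increasing function $\gamma(t)$ is at least $(\inf\dot\gamma)^2/(N\sup\mathcal I_t+10/t_0^2)$.

Conditions (C2) and (C3) give
$$V\asymp s,\qquad\mathcal H\asymp s\log(e/\kappa),\qquad\rho\le C,\qquad\kappa\rho\asymp m/p\to0 .$$
Consequently $m/\mathcal H\asymp\rho/\log(e/\kappa)\to0$. By the Schur product theorem and (C1), every $\Sigma^{\circ j}$ has its eigenvalues in $[1/A,C]$.

Let $G$ be positive semidefinite with bounded norm, and let $b$ be a subvector of $\beta-\mu$. Talagrand's inequality gives
$$P\{|F-(EF^2)^{1/2}|>u\}\le Ce^{-cu^2},\qquad F=(\sigma^2+b^TGb)^{1/2}.\tag{5}$$

Let $\mathcal A$ be a set of covariates of bounded size, and let $b=\beta-\mu$. Gaussian regression on $X_{\mathcal A}$ gives
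$$Xb+\varepsilon=X_{\mathcal A}\Sigma_{\mathcal{AA}}^{-1}(\Sigma b)_{\mathcal A}+\tau\zeta,\qquad \tau^2=\sigma^2+b^T\Sigma b-(\Sigma b)_{\mathcal A}^T\Sigma_{\mathcal{AA}}^{-1}(\Sigma b)_{\mathcal A},$$
where $\zeta\sim N(0,I_m)$ is independent of $(X_{\mathcal A},b)$. Each $(\Sigma b)_k$ is bounded and has second moment $O(\kappa)$. From (5) and $\kappa\rho\to0$ we obtain
$$(Xb+\varepsilon)/\sqrt V=\{1+o_L(1)\}\zeta+e,\qquad |e|=o_L(1).\tag{6}$$

**Proof of Proposition 1.** A polynomial of degree at most $2L$ that vanishes at $0$ and has double zeros at $\gamma_{k1},\dots,\gamma_{kL}$ is zero. Hence $(d_{k1},\dots,d_{k,2L})$ is invertible. By compactness,
$$|v_k|\le C\max_{j\le2L}|\lambda_{kj}|,\qquad|\lambda_{kj}|\le C^j|v_k|.$$
Also $(m)_j\le E|x_k|^{2j}\le(m+2j)^j$, so $E|x_k|^{2j}/(j!V^j)\le(2\rho)^j/j!+(4e/V)^j$. Since $1/V\le\rho$, for any fixed $C_0$ and all $J\ge2L$,
$$\sum_{j>J}C_0^j\,\frac{E|x_k|^{2j}}{j!\,V^j}\le C2^{-J}\rho^{2L+1}.\tag{7}$$
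Put $\|v\|_\rho^2=\sum_k\sum_{j\le2L}\rho^j\lambda_{kj}^2$. These bounds imply
$$v^TKv\asymp\|v\|_\rho^2\ge c\rho^{2L}|v|^2.\tag{8}$$

Let $\psi_1,\dots,\psi_{2L}$ be the coefficients of
$$\psi(u)=\frac{u(u-\gamma_{kl})}{\gamma_{kl}}\prod_{l'\ne0,l}\Big(\frac{u-\gamma_{kl'}}{\gamma_{kl}-\gamma_{kl'}}\Big)^2 .$$
Then $\mathbf e^Tv=\sum_j\psi_j\lambda_{kj}$. Therefore
$$\mathbf e^TK^{-1}\mathbf e=\max_v\frac{(\mathbf e^Tv)^2}{v^TKv}\asymp\sum_j\psi_j^2\rho^{-j}\asymp\rho^{-2L}.$$

If $\rho\to0$, the terms $j>2L$ form an $O(\rho)$ fraction of $v^TKv$. The maximum is then asymptotic to $\sum_j\psi_j^2[(\Sigma^{\circ j})^{-1}]_{kk}/w_j$. The term $j=2L$ dominates, which proves (1).

Formula (2) agrees with (1) if $\rho\to0$. If $\rho\asymp1$, the $k$th block of $K$ has entries $e^u-1$, $ue^u/\gamma_{k1}$ and $(u+u^2)e^u/\gamma_{k1}^2$, up to $o(1)$. Inverting it gives (2). ∎

### A.2 Reduction to a scalar observation

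Sections A.2–A.4 assume (C1)–(C4). Put
$$\eta=(m/p)^{a/4},\qquad U=\{\log(1/\eta)\}^{2/3}.$$
Call a quantity *negligible* if it is $O(\eta^q)$ for every $q$. Both $e^{-cU^2}$ and $p^Ce^{-c\sqrt s}$ are negligible, whereas $e^{CU}=\eta^{-o(1)}$. We also have $s\eta^2\ge\sqrt s$ and $\min(\kappa,\rho)\ge c\eta^{4/a}$.

Fix $k$ and write $x=x_k$, $h=\Sigma_{-k,k}$ and $b=\beta_{-k}-\mu_{-k}$. Then $X_{-k}=xh^T+\tilde X$, where $\tilde X$ is independent of $x$ and has $N(0,\Omega)$ rows, with $\Omega=\Sigma_{-k,-k}-hh^T$. This matrix has bounded absolute row sums, and $\Omega\succeq I/A$. Moreover,
$$\sigma^2+Eb^T\Omega b=V+O(1),\qquad|h^Tb|\le C,\qquad E(h^Tb)^2\le C\kappa .$$

Multiply the identity
$$y-X_{-k}\mu_{-k}=x(\beta_k+h^Tb)+\tilde Xb+\varepsilon$$
by an orthogonal matrix that depends only on $x$ and maps $x$ to $(|x|,0,\dots,0)^T$. The rotated pair $(\tilde X,\varepsilon)$ keeps its law and is independent of $x$. The last $m-1$ rows read $y_*=X_*b+\varepsilon_*$. The first row, divided by $\sqrt V$, reads
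$$Y=r\beta_k+W,\qquad r=\frac{|x|}{\sqrt V},\qquad W=rh^Tb+\frac{\xi^Tb+\varepsilon_1}{\sqrt V},$$
where $\xi\sim N(0,\Omega)$.

The data are thus equivalent to $Y$ and $\mathcal F=(x,\xi,X_*,y_*)$. The pair $(\mathcal F,W)$ is independent of $\beta_k$, and its law does not involve the distribution of $\beta_k$.

Let $\langle\cdot\rangle$ denote expectation under the conditional law of $b$ given $(X_*,y_*)$. The density of $W$ given $\mathcal F$, and its average over $\xi$ in the Gaussian approximation, are
$$g(u)=\big\langle\varphi_{\sigma^2/V}(u-rh^Tb-\xi^Tb/\sqrt V)\big\rangle,\qquad\bar g(u)=\langle\varphi(u-rh^Tb)\rangle .$$

**Lemma 1.** *Let $b,b'$ be conditionally independent draws from $\langle\cdot\rangle$. Put $Q=b^T\Omega b'/V$ and $D(b)=(\sigma^2+b^T\Omega b)/V-1$. For $\eta\le t\le1$,*
$$P\{|Q|>t\text{ or }|D(b)|>t\}\le Ce^{-cst^2}.$$

*Proof.* We use a truncated second moment argument, in the spirit of Reeves, Xu and Zadik (2019). Each of $b,b'$ has as its marginal law the prior $\Pi$. For a small constant $\delta_0$, let
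$$\mathcal T=\{b:\ |D(b)|\le\delta_0t/2,\ \ \Pi(b)\le e^{-(1-\epsilon/2)\mathcal H}\}.$$
The variable $-\log\Pi(b)$ has mean $\{1+o(1)\}\mathcal H$. It is a sum of independent terms bounded by $C\log(e/\kappa)$, each with variance at most $C\kappa\log^2(e/\kappa)$. Bernstein's inequality and (5) give $\Pi(\mathcal T^c)\le Ce^{-cst^2}$.

Let $f_*$ be the density of $y_*$ given $X_*$, and put $\ell=c_0st^2$, where $c_0$ is chosen last. The event $f_*(y_*)<e^{-\ell}\varphi_V(y_*)$ has probability at most $e^{-\ell}$. Given $b\in\mathcal T$, so does the event $|y_*|^2>V(4m+6\ell)$, because $P(\chi^2_m>2m+3\ell)\le e^{-\ell}$. Discard both events. On what remains, the joint density of $(b,b',y_*)$ given $X_*$ is at most
$$e^{\ell}\,\Pi(b)\Pi(b')\,\frac{\varphi_{\sigma^2}(y_*-X_*b)\,\varphi_{\sigma^2}(y_*-X_*b')}{\varphi_V(y_*)}.\tag{9}$$
It remains to bound the mass of pairs in $\mathcal T^2$ with $|Q|>t$.

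*Pairs with $Q>1-\delta_0$.* Here $(b-b')^T\Omega(b-b')\le3\delta_0V$, so $b$ and $b'$ differ in at most $n=C\delta_0s$ places. Given $b$, there are at most $(eLp/n)^n$ such vectors $b'$. This is at most $e^{\epsilon\mathcal H/8}$ for small $\delta_0$.

The integral of the ratio in (9) over the retained values of $y_*$ is at most $(V/\sigma^2)^{m/2}e^{2m+3\ell}$. By (C4), these pairs have total mass at most
$$\exp\{4\ell+2m+(1-\epsilon)\mathcal H-(1-\epsilon/2)\mathcal H+\epsilon\mathcal H/8\}\le e^{-\epsilon\mathcal H/4},$$
if $c_0$ is small.

*Pairs with $Q\le1-\delta_0$ and $|Q|>t$.* Average the ratio in (9) over $X_*$ and integrate over all $y_*$. Each row contributes
$$\int\frac{\varphi_G(u,u)}{\varphi(u)}\,du=\{(1-Q)^2-D(b)D(b')\}^{-1/2}\le e^{2|Q|/\delta_0},$$
where $G$ has diagonal entries $1+D(b)$, $1+D(b')$ and off-diagonal entry $Q$. The inequality uses $|D(b)D(b')|\le(1-Q)^2t^2/4$.

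For $b'\in\mathcal T$, the vector $\Omega b'$ has bounded entries and squared norm at most $Cs$. Hence $E_{b\sim\Pi}\,e^{\lambda b^T\Omega b'}\le e^{C\lambda^2\kappa s}$ for $\lambda$ in any fixed bounded interval. Taking $\lambda=\pm(2\rho/\delta_0+c_1t)$ bounds the mass of these pairs by
$$2\exp\{\ell-c_1t^2V+C\kappa s(\rho^2+c_1^2t^2)\}.$$
Now $\kappa\rho^2\le Cm/p=o(t^2)$. Choosing first $c_1$ and then $c_0$ small completes the proof. ∎

### A.3 A local limit theorem with relative error

Put $r_0^2=2\rho+3$. Then $r_0$ is bounded and $P(r>r_0)\le e^{-V}$.

**Lemma 2.** *Fix $j\ge0$ and an even $q$. Conditionally on $r$, and uniformly over $r\le r_0$,*
$$\|g^{(j)}(u)-\bar g^{(j)}(u)\|_q\le C\eta^{1/3}\varphi(u)\quad\text{for }|u|\le2U,$$
$$\|g^{(j)}(u)\|_q\le Ce^{-cu^2}+Ce^{-cs-cu^2/p}\quad\text{for all }u .$$

*Proof.* As in Hall and Li (1993), we express moments of a projected density through independent copies. Draw $b^1,\dots,b^q$ from $\langle\cdot\rangle$. Put $u_i=u-rh^Tb^i$, so that $|u_i-u|\le C$. Let $\Gamma$ have diagonal entries $D(b^i)$ and off-diagonal entries $b^{iT}\Omega b^{i'}/V$.

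Integrating over $\xi$ gives $E\{g^{(j)}(u)-\bar g^{(j)}(u)\}^q=E\Psi(\Gamma)$, where
$$\Psi(\Gamma)=\sum_{\mathcal S\subset\{1,\dots,q\}}\ \prod_{i\notin\mathcal S}\{-\varphi^{(j)}(u_i)\}\ \Big(\prod_{i\in\mathcal S}\partial_i^j\Big)\varphi_{I+\Gamma_{\mathcal{SS}}}(u_{\mathcal S}).$$
Regard $\Psi$ as a function of the symmetric matrix $\Gamma$, with the $u_i$ held fixed. If row $i$ of $\Gamma$ is zero, the terms $\mathcal S$ and $\mathcal S\cup\{i\}$ cancel. So every monomial in the Taylor series of $\Psi$ at zero involves all $q$ indices, and has degree at least $q/2$.

Let $\|\Gamma\|$ be the largest absolute entry. There are three cases.

* If $\|\Gamma\|\le\eta$ and $|u|\le2U$, we apply Taylor's theorem. Derivatives of a normal density are polynomial multiples of that density, so $|\Psi|\le C\eta^{q/2}e^{CU}\varphi(u)^q\le C\eta^{q/3}\varphi(u)^q$.
* If $\|\Gamma\|\le1/(2q)$, the eigenvalues of $I+\Gamma$ lie in $[1/2,3/2]$. Thus $|\Psi|\le Ce^{-cu^2}$ for all $u$. By Lemma 1, $P(\|\Gamma\|>\eta)\le Ce^{-c\sqrt s}$.
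* Otherwise, apply Hölder's inequality to the integral over $\xi$. Since $b^{iT}\Omega b^i/V\le Cp$, this gives $|\Psi|\le C(V/\sigma^2)^{q(j+1)/2}e^{-cu^2/p}$. The prefactor is $e^{o(s)}$ by (C3), and this case has probability at most $Ce^{-cs}$.

Both claims follow, because $e^{-c\sqrt s}\le C\eta^{q/3}\varphi(2U)^q$ and $|\bar g^{(j)}(u)|\le Ce^{-cu^2}$. ∎

Let $\mathcal G$ be the event that $r\le r_0$ and that $|g^{(j)}-\bar g^{(j)}|\le\eta^{1/4}\varphi$ on $[-2U,2U]$ for all $j\le2L$. Put
$$\mathcal E=\mathcal G\cap\{|Y|\le U\},\qquad\omega=\eta^{1/4}+r\langle|h^Tb|\rangle+r\kappa .$$
The variable $\omega$ is bounded on $\mathcal G$, and $E\omega\le\eta^{1/4}+C\sqrt{\kappa\rho}\to0$.

**Lemma 3.** *(i) On $\mathcal G$, for $|u|\le2U$ and $j\le2L$,*
$$|g^{(j)}(u)-\varphi^{(j)}(u)|\le C\omega\varphi(u)e^{C|u|},\qquad g(u)\ge c\varphi(u)e^{-C|u|}.$$
*(ii) The quantity $E[\{1+r^2(g'/g)^2(W)\}1_{\mathcal E^c}]$ is negligible.*

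*Proof.* (i) Both bounds hold for $\bar g$, since the shifts $rh^Tb$ are bounded. They pass to $g$ because $\eta^{1/4}e^{CU}\to0$.

(ii) First condition on $r\le r_0$. On an interval of length at least one, $\sup|F|\le\int(|F|+|F'|)$. Apply this to $F=(g^{(j)}-\bar g^{(j)})/\varphi$. Lemma 2 and Markov's inequality give $P(\mathcal G^c\mid r)\le C(U^2\eta^{1/12})^q$ for every even $q$, which is negligible.

To control $g'/g$ where $g$ is small, we use an inequality of Glaeser (1963). Put $G(u)=g(u)+\sup_{|t|\le1}|g''(u+t)|$. For $|t|\le1$,
$$0\le g(u)+tg'(u)+t^2G(u)/2.$$
Taking $|t|=\{g(u)/G(u)\}^{1/2}$, with the sign opposite to that of $g'(u)$, gives $g'^2/g\le9G/4$.

Moreover, $G(u)\le C\sum_{j\le3}\int_{u-1}^{u+1}|g^{(j)}|$. So $\|G(u)\|_2$ satisfies the second bound of Lemma 2. For large $p$, $|Y|>U$ implies $|W|>U/2$. The conditional expectation in (ii) is therefore at most
$$C\,P(\mathcal G^c\mid r)^{1/2}\int\|G(u)\|_2\,du+C\int_{|u|>U/2}\|G(u)\|_2\,du,$$
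which is negligible.

Finally, convexity of Fisher information gives $\int g'^2/g\le V/\sigma^2=e^{o(s)}$. Hence the event $r>r_0$ contributes at most $Ce^{-cs}$. ∎

Lemmas 1–3 use nothing about $\beta_k$ except its independence and the bound $|\beta_k|\le A$. Lemma 3 also shows that the posterior odds of two subgroups differ from their prior odds by a factor that is bounded in probability. In this sense individuals cannot be classified below $m^*$.

### A.4 Proof of Theorem 1

Let $\mathcal A$ be the set of covariates involved in $v$. The score is $\sum_{k\in\mathcal A}S_k$, where $S_k$ is the score for $v_k$. Fix $k$ and define the linear functional
$$\Lambda F=\sum_{l\ge1}\big[\dot\pi_{kl}\{F(\gamma_{kl})-F(0)\}+\pi_{kl}\dot\gamma_{kl}F'(\gamma_{kl})\big].$$
It maps constants to zero and the $j$th power to $\lambda_{kj}$. By Section A.2,
$$S_k=\frac{\Lambda\,g(Y-r\,\cdot)}{f(Y)},\qquad f(u)=\sum_{l=0}^L\pi_{kl}\,g(u-r\gamma_{kl}).$$
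With $H_j$ the monic Hermite polynomials and $\zeta$ as in (6), put
$$S^*(u)=\frac{\Lambda\,\varphi(u-r\,\cdot)}{\varphi(u)}=\sum_{j\ge1}\frac{\lambda_{kj}r^j}{j!}H_j(u),\qquad Y_k^\circ=\frac{x_k^T\zeta}{|x_k|},\qquad S_k^\circ=S^*(Y_k^\circ).$$
We claim that
$$E(S_k-S_k^\circ)^2=o(\|v\|_\rho^2).\tag{10}$$

*On $\mathcal E$.* Taylor expansion at zero shows that, for any smooth $F$,
$$|\Lambda F(u-r\,\cdot)|\le CR\max_{j\le2L}\ \sup_{|t|\le Ar}|F^{(j)}(u+t)|,\qquad R=\sum_{j<2L}|\lambda_{kj}|r^j+|v_k|r^{2L}.\tag{11}$$
By (8), $R=O_L(\|v\|_\rho)$. This bound keeps the cancellation among low moments, which is what makes the error relative.

Taking $F=\varphi$ and $F=\varphi'$ in (11) bounds $S^*(u)$ and its derivative by $CRe^{C|u|}$ when $r\le r_0$. On $\mathcal G$ and for $|u|\le U$, Lemma 3(i) gives
$$|f(u)-\varphi(u)|\le C\omega\varphi(u)e^{C|u|},\qquad f(u)\ge c\varphi(u)e^{-C|u|}.$$
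Now
$$S_k-S^*(Y)=\frac{\Lambda(g-\varphi)(Y-r\,\cdot)+S^*(Y)\{\varphi(Y)-f(Y)\}}{f(Y)}.$$
Applying (11) to $F=g-\varphi$, we obtain on $\mathcal E$
$$|S_k-S_k^\circ|\le CR\,(\omega+|Y-Y_k^\circ|)\,e^{C|Y|+C|Y_k^\circ|}.$$

By (6) and $r\mu_k\to_p0$, we have $Y-Y_k^\circ\to_p0$. The variable $Y_k^\circ$ is standard normal, and the bound on $f$ gives $e^{C|Y|}1_{\mathcal E}=O_L(1)$. By uniform integrability, $\mathcal E$ contributes $o(\|v\|_\rho^2)$ to (10).

*Off $\mathcal E$.* The score $S_k$ is the conditional expectation, given the data, of the score that also observes the membership of covariate $k$. In subgroup $l$, that score is $\dot\pi_{kl}/\pi_{kl}-r\dot\gamma_{kl}(g'/g)(W)$, where $\dot\pi_{k0}=-\sum_{l\ge1}\dot\pi_{kl}$ and $\dot\gamma_{k0}=0$.

The event $\mathcal E$ is determined by the data. Jensen's inequality and Lemma 3(ii) therefore bound $ES_k^21_{\mathcal E^c}$ by $|v|^2\kappa^{-2}$ times a negligible quantity.

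Also $|S_k^\circ|\le C|v|e^{Cr|Y_k^\circ|+Cr^2}$, which has fourth moment $O(|v|^4)$. So $E(S_k^\circ)^21_{\mathcal E^c}$ is $|v|^2$ times a negligible quantity. Both terms are $o(\rho^{2L}|v|^2)$, and (10) follows from (8).

*The covariance.* Given $X_{\mathcal A}$, the $Y_k^\circ$ are standard normal with correlations $x_k^Tx_{k'}/(|x_k||x_{k'}|)$. Hermite orthogonality shows that $E(\sum_kS_k^\circ)^2$ is the series in (3).

The matrix $\{E(x_k^Tx_{k'})^j\}$ is the Gram matrix of the random tensors $x_k^{\otimes j}$. Their components of Hermite degree $j$ have Gram matrix $(m)_j\Sigma^{\circ j}$. The difference of the two matrices is therefore positive semidefinite, with diagonal $E|x_k|^{2j}-(m)_j=O(m^{j-1})$ for fixed $j$. It is zero for $j=1$ and equals $m\mathbf 1\mathbf 1^T$ for $j=2$.

Together with (7), (8) and (10), these facts prove (3) and the claim for $m\to\infty$. For the claim with $L=1$, we may pass to a subsequence on which $m$ is bounded. Then $\rho\to0$, and the terms $j\ge3$ are $o(v^TKv)$. ∎

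### A.5 Proof of Proposition 2

We first recover $\beta$ when $\theta$ is known, by the usual union bound. Let $\mathcal T$ be the set of coefficient vectors with probability at least $e^{-(1+\epsilon/2)\mathcal H}$. It has at most $e^{(1+\epsilon/2)\mathcal H}$ elements. Bernstein's inequality gives $P(\beta\notin\mathcal T)\le e^{-cs}$.

Let $\check\beta$ minimize $|y-Xb|$ over $b\in\mathcal T$. A vector $b$ that differs from $\beta$ in $n$ places fits at least as well as $\beta$ with probability at most
$$Ee^{-|X(b-\beta)|^2/(8\sigma^2)}\le e^{-F(n)},\qquad F(n)=\frac m2\log\Big(1+\frac{n}{4A^3\sigma^2}\Big).$$
Put $n_0=s/\log^2p$. Since $\log(V/\sigma^2)\ge a\log p-C$, we have $F(n_0)\ge\{1+\epsilon-o(1)\}\mathcal H$. By concavity, $F(n)\ge cn\log^2p$ for $n\le n_0$. Hence
$$P(\check\beta\ne\beta)\le e^{-cs}+e^{-\epsilon\mathcal H/4}+\sum_{n\ge1}(Lp)^ne^{-cn\log^2p}\le e^{-c\log^2p}.$$

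Let $S_c$ be the oracle score vector, with its components for the effects multiplied by $\sigma/\sqrt m$. These components are $1\{\beta_k=\gamma_{kl}\}\,x_k^T\varepsilon/(\sigma\sqrt m)$. Their covariance matrix lies between constant multiples of $\mathrm{diag}(\pi_{kl})$, and equals it when $\Sigma=I$. They are uncorrelated with the multinomial scores for the proportions, whose covariance is at least the identity. Thus $\mathrm{Cov}(S_c)\succeq(c/p)I$ and $E|S_c|^4\le p^C$.

Let $S_c'$ be the same score evaluated at a posterior draw $\beta'$. The lost information is a positive semidefinite matrix with trace
$$\tfrac12E|S_c-S_c'|^2\le p^CP(\beta\ne\beta')^{1/2}\le p^C\{2P(\check\beta\ne\beta)\}^{1/2}=o(1/p).$$
This proves the proposition. ∎

### A.6 Proof of Theorem 2

*Pilot estimates.* Each coordinate of $\Sigma^{-1}X^Ty/m$ is unbiased for $\mu_k$ and is $O_L(\rho^{-1/2})$. By Proposition 1, $N_0\kappa\rho\to\infty$. The Marcinkiewicz–Zygmund inequality gives
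$$\hat\mu_k-\mu_k=O_L\{(\rho N_0)^{-1/2}\}=o_L(\sqrt\kappa).$$
Hence (6) remains valid for $b=\beta-\hat\mu$, the notation used in the rest of this proof. Likewise $\hat V/V=1+o_L(1)$.

*Unbiasedness.* Condition on $b$ and the pilot samples. Then $z=(\Sigma b)_kx_k+z_0$, where $z_0$ is independent of $x_k$. For small $t$, the expectation of (4) over $x_k$ is
$$\int\varphi_{1-\hat Vt^2}\big[\{1-t(\Sigma b)_k\}x-tz_0\big]\,dx=\{1-t(\Sigma b)_k\}^{-m}.$$
The integrand is dominated for complex $t$ near zero, so we may compare coefficients. This shows that $T_{kj}$ is exactly unbiased for $(\Sigma b)_k^j$.

*Normality.* Substitute $t/\sqrt{mV}$ for $t$ in (4). It follows that $\sqrt{w_j}\,T_{kj}$ is a polynomial with bounded coefficients in
$$x_k^Tz/\sqrt{mV},\qquad|x_k|^2/m,\qquad|z|^2/(mV),\qquad\hat V/V .$$
By (6), it is $O_L(1)$, and replacing $(z,\hat V)$ by $(\sqrt V\zeta,V)$ changes it by $o_L(1)$. After this replacement the variables have mean zero and covariances $1\{j=j'\}\Sigma_{kk'}^j$, because there are $(m)_j/j!$ indices with $|\nu|=j$.

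Let $\Delta_{kj}=\bar T_{kj}-E(T_{kj}\mid\text{pilot})$ and $\varepsilon_j^*=(N\rho^j)^{-1/2}$. The summands of $\Delta_{kj}$ are conditionally independent, so $\Delta_{kj}=O_L(\varepsilon_j^*)$. By Lyapunov's theorem, any bounded collection of the variables $\sqrt{Nw_j}\,\Delta_{kj}$ is asymptotically normal with the covariances above.

*Conversion.* Given the pilot samples, independence of the coefficients gives
$$\mathrm{cum}_j\{(\Sigma b)_k\}=\sum_{k'}\Sigma_{kk'}^j\,\mathrm{cum}_j(b_{k'}).$$
So Step 3 returns the true moments when all $\Delta_{kj}$ vanish.

In either conversion, the $j$th output equals the $j$th input plus multiples of products of lower-order inputs whose orders sum to $j$. The error-free inputs are $O_L(\sqrt\kappa)$. A product with exactly one error factor is $O_L(\sqrt{\kappa\rho}\,\varepsilon_j^*)$, and a product with several is $O_L(\varepsilon_j^*/\sqrt N)$.

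By Jaffard's theorem, the entries of $(\Sigma^{\circ j})^{-1}$ are at most $C(1+|k-k'|)^{-2}$. Therefore
$$\hat M_{kj}-M_{kj}=\sum_{k'}[(\Sigma^{\circ j})^{-1}]_{kk'}\Delta_{k'j}+o_L(\varepsilon_j^*).\tag{12}$$
The sum can be truncated uniformly. Hence the variables $\sqrt{Nw_j}(\hat M_{kj}-M_{kj})$ are $O_L(1)$ and asymptotically normal, with covariances $1\{j=j'\}[(\Sigma^{\circ j})^{-1}]_{kk'}$.

*The case $m=o(s)$.* The map $(\pi_{kl}/\kappa,\gamma_{kl})_l\mapsto(M_{kj}/\kappa)_{j\le2L}$ is injective by the Vandermonde determinant. Its Jacobian is nonsingular by Section A.1. Put
$$\chi_k=\max_{j\le2L}|\hat M_{kj}-M_{kj}|/\kappa=O_L\{(\mathcal B_{kl}/N)^{1/2}\}.$$
The inverse function theorem and compactness give
$$|\tilde\pi_{kl}-\pi_{kl}|/\kappa+|\tilde\gamma_{kl}-\gamma_{kl}|\le C\chi_k,$$
$$\tilde\gamma_{kl}-\gamma_{kl}=\pi_{kl}^{-1}\sum_j\psi_j(\hat M_{kj}-M_{kj})+O(\chi_k^2).$$
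Both bounds hold trivially when $\chi_k$ is not small. Together with (12) and (1), they prove the theorem in this case.

*The case $m\asymp s$.* Fix $J$, and let $K_J$ be $K$ with its series stopped at $J$. Put $v_k^0=(\pi_{kl}-\tilde\pi_{kl},\ \tilde\pi_{kl}(\gamma_{kl}-\tilde\gamma_{kl}))_l$. Then
$$M_{kj}-\tilde M_{kj}-\tilde d_{kj}^Tv_k^0=O(\kappa\chi_k^2)=o_L(N^{-1/2}).$$
Thus $\hat v-v^0$ is the weighted least squares solution for the responses $\hat M_{kj}-M_{kj}+o_L(N^{-1/2})$.

The normal matrix is $K_J$ evaluated at the estimates. It has eigenvalues in $[c,C]$ and blocks bounded by $C|\Sigma_{kk'}|$. By Jaffard's theorem, the weight of response $(k',j)$ in $\mathbf e^T(\hat v-v^0)$ is at most $C(1+|k-k'|)^{-2}$. By the resolvent identity, it differs by $o_p(1)$ from the weight at the true parameter.

It follows from (12) that $\sqrt N\,\tilde\pi_{kl}(\hat\gamma_{kl}-\gamma_{kl})=\sqrt N\,\mathbf e^T(\hat v-v^0)$ is $O_L(1)$ and asymptotically normal, with variance $\mathbf e^TK_J^{-1}\mathbf e$. This holds along every sequence in $\Theta_A$, and hence uniformly. By (7), $\|K-K_J\|_{\rm op}\le C2^{-J}$. A diagonal choice of $J$ completes the proof. ∎

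### A.7 Proof of Theorem 3

When $\delta\to0$, the bound $\mathcal B_{kl}$ varies over $\mathcal N_\delta$ by a factor $1+o(1)$. This follows from (1) if $m=o(s)$, and from continuity of $K$ in operator norm if $m\asymp s$. Theorem 2, with $2A$ in place of $A$, then gives the upper bound in (i).

For the lower bounds, note that
$$1/\mathcal B_{kl}=\min\{v^TKv:\ \mathbf e^Tv=\pi_{kl}\}.$$
In the coordinates $(\rho^{j/2}\lambda_{k'j})_{j\le2L}$, the matrix $K$ has eigenvalues in $[c,C]$ by (8). Its blocks are at most $C$ times the corresponding entries of $\Sigma$ in absolute value, by the Cauchy–Schwarz inequality. The constraint involves only block $k$. By Jaffard's theorem, the minimizer satisfies
$$\|v_{k'}\|_\rho\le C(1+|k-k'|)^{-2}\|v\|_\rho .$$

Fix $n$ and set $v_{k'}=0$ for $|k'-k|>n$. If $L=1$, also choose $n$ further covariates, give them $\lambda_{k'1}=0$, and give them a common value of $\lambda_{k'2}$ that makes $\sum_{k'}\lambda_{k'2}=0$. These changes have relative size $O(n^{-1/2})$ in $\|\cdot\|_\rho$. The new direction therefore satisfies
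$$\dot\gamma_{kl}=1,\qquad v^TKv\le(1+Cn^{-1/2})/\mathcal B_{kl},\qquad|v|\le C\kappa,$$
where the last bound follows from (8) and Proposition 1.

Define a path $\theta(t)$ by $M_{k'j}(t)=M_{k'j}+t\lambda_{k'j}$ for all $k'$ and $j\le2L$. By the inverse function theorem, the path exists and lies in $\mathcal N_\delta$ for $|t|\le t_0=c\delta$. Along it, $\dot\gamma_{kl}(t)=1+O(t)$.

Only a bounded number of covariates move, so $V$ and $\mathcal H$ change by factors $1+O(1/p)$. Hence (C4) persists with $\epsilon/2$. The derivatives $\lambda_{k'j}(t)$ are constant for $j\le2L$, and change by at most $C^j\kappa|t|$ for $j>2L$.

By (7) and Theorem 1, $\sup_t\mathcal I_t\le C/\mathcal B_{kl}$ in general. In case (i),
$$\sup_t\mathcal I_t\le\{1+Cn^{-1/2}+o(1)\}/\mathcal B_{kl}.$$
The van Trees inequality now proves (ii). It proves (i) on letting first $p\to\infty$ and then $n\to\infty$. ∎

### A.8 Proof of Theorem 4

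Since $\rho\to0$, relation (6) and the first four parts of Section A.6 remain valid. The only change is that the error-free moments are $O_L(1)$, so $\sqrt\rho$ replaces $\sqrt{\kappa\rho}$. Hence $\hat c_{k2}-c_{k2}$ is asymptotically normal with variance $[(\Sigma^{\circ2})^{-1}]_{kk}/(Nw_2)$. This gives the limit of $Z_k$.

For the power bound, let $P_1$ be the given law. Let $P_0$ be the null law obtained by replacing $\beta_k$ with its mean. Write $1+D$ for the likelihood ratio of one individual. By Taylor's theorem and Lemma 3(i), on $\mathcal E$,
$$D=\frac{E_{\beta_k}\,g(Y-r\beta_k)}{g(Y-r\mu_k)}-1=\frac{c_{k2}r^2}2\Big[H_2(Y)+O\{(\omega+r)e^{C|Y|}\}\Big].$$
On $\mathcal G$, the null density of $Y$ is $\varphi(u)[1+O\{(\omega+r)e^{C|u|}\}]$ for $|u|\le U$. Since $Er^4=m(m+2)/V^2$,
$$NE_0D^21_{\mathcal E}\to(\Delta^+)^2,\qquad NE_0|D|^31_{\mathcal E}\to0 .$$

By Lemma 3(ii) and $N\le(p/m)^A$, both $NP_0(\mathcal E^c)$ and $NP_1(\mathcal E^c)$ tend to zero. Hence
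$$NE_0D1_{\mathcal E}=N\{P_1(\mathcal E)-P_0(\mathcal E)\}\to0.$$
Under $P_0$, the log likelihood ratio of the sample therefore converges to $N\{-(\Delta^+)^2/2,(\Delta^+)^2\}$. The Neyman–Pearson lemma and Le Cam's third lemma give the stated bound. ∎
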